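# The Price of a Single Pass in Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The IISE algorithm of Poiani, Metelli and Restelli visits the fidelities in increasing order and never returns to a cheaper one. We determine how much this restriction costs in the worst case. We consider fixed-confidence identification with $K$ sub-Gaussian arms and $M$ fidelities with known costs and bias bounds. The benchmark is the optimal gap-dependent cost as the risk $\delta$ tends to zero. We find the competitive ratio of one-pass algorithms, in the worst case over costs and bias bounds, up to universal constants for all $K,M\ge2$. It is $\Theta(\sqrt K)$ for two or three fidelities, $\Theta(K^{1-1/(M-1)}/M)$ for $3\le M\le\sqrt{\log K}$, and $\Theta(K(\log\log K)^2/\log^3K)$ for large $K$ and $M\ge\log K$. A new algorithm attains these ratios with no assumption linking costs and biases. If one return to a cheaper fidelity is allowed, the ratio drops to a constant.

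## 1 Introduction

In multi-fidelity best-arm identification, each arm can be evaluated through several simulators, and the cheaper ones have larger bias bounds. Poiani, Metelli and Restelli [1] introduced the fixed-confidence problem and the Iterative Imprecise Successive Elimination (IISE) algorithm. IISE makes a *single pass*: once it leaves a fidelity, it never uses that fidelity again. This suits staged evaluation, in which simulation ends before laboratory work begins. Later algorithms [2, 3], including the asymptotically optimal one, move freely among the fidelities. We ask:

> *How much must an algorithm pay for never going back?*

It can be best to measure the leading arm at a high fidelity and its many competitors at a low one. The precision needed for the competitors then depends on the result for the leader. A one-pass algorithm has to buy the cheap samples before it sees that result.

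**Contributions.** We determine the worst-case price of this commitment, relative to the optimal gap-dependent cost as $\delta\to0$, up to universal constants (Theorem 1).

- Section 3 proves a lower bound for every one-pass algorithm and every $\delta\le0.15$. For $K\ge4$, the hard costs and biases satisfy Assumption 1 of [1].
- Section 4 gives a matching algorithm, with a finite-confidence bound under a mild cap on the gaps. Before leaving a fidelity, it buys a reserve of samples for later use. With two or three fidelities, it reduces the worst-case factor $K$ in the guarantee of IISE to $\sqrt K$.

## 2 Preliminaries and Notation

Table 1 collects the main symbols. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant whose value may change.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $K,\ M$ | Numbers of arms and fidelities, both at least 2 |
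| $\lambda_m,\ \xi_m$ | Cost and bias bound of fidelity $m$ |
| $w_m:=2\xi_m$ | Width of the bias interval |
| $\mu_{i,m}$ | Mean of arm $i$ at fidelity $m$ |
| $\mu_i:=\mu_{i,M},\ \Delta_i:=\mu_1-\mu_i$ | True mean and gap of arm $i$ |
| $T_{i,m},\ c(\tau)$ | Number of pulls of $(i,m)$ and total cost |
| $r(b),\ H$ | Resolution at budget $b$ and gap-dependent complexity |
| $P(K,M),\ \Psi$ | Price of a single pass and its closed form |

### 2.1 Setting and main result

A *ladder* consists of known costs $0<\lambda_1<\dots<\lambda_M$ and bias bounds $\xi_1>\dots>\xi_M=0$. A model $\nu$ assigns to each pair $(i,m)$ a $\sigma^2$-sub-Gaussian distribution with $|\mu_{i,m}-\mu_i|\le\xi_m$, where $\sigma$ is known. The optimal arm is unique, and we call it arm 1.

An algorithm is *$\delta$-correct* if, on every model, it stops almost surely and errs with probability at most $\delta$. It is *one-pass* if the fidelities of its successive pulls never decrease. It may randomize and skip fidelities.

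Let $r_m(b):=w_m+\sqrt{\lambda_m/b}$ and $r(b):=\min_m r_m(b)$. Our benchmark is

$$H:=\min\Big\{\sum_{i=1}^K b_i:\ b\in(0,\infty)^K,\ \ r(b_1)+r(b_i)\le\Delta_i\ \ \forall i\ne1\Big\}.\tag{1}$$

Keeping the same fidelity and quadrupling the budget gives

$$r(4b)\le r(b)-\tfrac12\sqrt{\lambda_1/b}.\tag{2}$$

The next statement justifies the benchmark. Its proof uses standard arguments and is given in Section 4.3.

**Proposition 1.** *Fix a ladder.*

*(i) For every gap vector there is a Gaussian model on which each $\delta$-correct algorithm, $\delta\le0.15$, has $\mathbb E[c(\tau)]\ge\sigma^2H\log\frac1{2.4\delta}$.*

*(ii) There is a $\delta$-correct algorithm that lowers its fidelity at most once and satisfies $\limsup_{\delta\to0}\mathbb E[c(\tau)]/\log(1/\delta)\le C\sigma^2H$ on every model.*

The *price of a single pass* is

$$P(K,M):=\sup_{\text{ladders}}\ \inf_{\text{algorithms}}\ \sup_\nu\ \limsup_{\delta\to0}\frac{\mathbb E_\nu[c(\tau)]}{\sigma^2H(\nu)\log(1/\delta)},$$

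where the infimum is over families, indexed by $\delta$, of $\delta$-correct one-pass algorithms. Set

$$N:=\max\{2,\min\{M-1,\lfloor\log_8K\rfloor\}\},\qquad y:=K^{1/N},$$

$$\theta:=\min\Big\{1,\frac{\log(Ny)}N\Big\},\qquad \Psi:=\frac{\theta^2K^{1-1/N}}N.$$

**Theorem 1.** *For all $K,M\ge2$, it holds that $\Psi/80\le P(K,M)\le C\Psi$.*

The two inequalities follow from Theorems 2 and 3. In particular:

| Fidelities | Order of $P(K,M)$ |
|---|---|
| $M\in\{2,3\}$ | $\sqrt K$ |
| $3\le M\le\sqrt{\log K}$ | $K^{1-1/(M-1)}/M$ |
| $M>\log_8K$, $K$ large | $K(\log\log K)^2/\log^3K$ |

### 2.2 Standard tools

**Change of measure.** Let $\nu,\nu'$ be Gaussian models with variance $\sigma^2$ and different optimal arms. By Lemma 1 of [4], every $\delta$-correct algorithm with $\delta\le0.15$ satisfies

$$\sum_{i,m}\mathbb E_\nu[T_{i,m}]\,(\mu_{i,m}-\mu'_{i,m})^2\ge2\sigma^2\log\frac1{2.4\delta}.\tag{3}$$

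**Confidence intervals.** Attach to each pair $(i,m)$ an i.i.d. sequence of *ordinary* samples, and let $\hat\mu_{i,m,t}$ average the first $t$ of them. Put

$$B(t):=\sqrt{2\sigma^2\log(8KMt^2/\delta)/t}.$$

Let $\mathcal G_1$ be the event that $|\hat\mu_{i,m,t}-\mu_{i,m}|\le B(t)$ for all $i,m,t$. It has probability at least $1-\delta/2$ [1, Lemma 2].

Define $\varphi(t):=(2B(t))^{-2}$, $\varphi(0):=0$, and $n_m(b):=\min\{t\ge1:\lambda_m\varphi(t)\ge b\}$. On $\mathcal G_1$, the interval

$$\big[\hat\mu_{i,m,t}-\xi_m-B(t),\ \hat\mu_{i,m,t}+\xi_m+B(t)\big]\tag{4}$$

contains $\mu_i$ and lies within distance $w_m+2B(t)$ of it. This distance is at most $r_m(b)$ once $t\ge n_m(b)$.

The function $\varphi$ increases and $\varphi(t)/t$ decreases. Hence $\varphi$ is subadditive, and $\varphi(t+1)\le2\varphi(t)$ for $t\ge1$. For at most $K$ budgets $b_i$, subadditivity applied to the integers $n_m(b_i)-1$ gives

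$$\sum_i n_m(b_i)<n_m\Big(\sum_i b_i\Big)+K.\tag{5}$$

We also have

$$\lambda_mn_m(b)\le\lambda_m+C\sigma^2b\Big(\log\frac{8KM}\delta+\log\Big(1+\frac{\sigma^2b}{\lambda_1}\Big)\Big).\tag{6}$$

To see this, let $x=\sigma^2b/\lambda_m$ and $\ell=\log(8KM/\delta)$. If $t=n_m(b)-1\ge1$, then $t<8x(\ell+2\log t)\le16x\ell\sqrt t$. This bounds $\log t$, and substituting the bound into the first inequality gives (6).

## 3 Lower Bound

**Theorem 2.** *For all $K,M\ge2$ there are a ladder and $M$ Gaussian models with the following property. For every $\delta\le0.15$, each $\delta$-correct one-pass algorithm satisfies, on at least one of these models,*

$$\mathbb E[c(\tau)]\ge\frac\Psi{80}\,\sigma^2H\log\frac1{2.4\delta}.$$

The proof uses one hard model and, for each lower fidelity, an easier model that is identical to it up to that fidelity. The easier model limits what a competitive algorithm can spend there.

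**Lemma 1** (Decoys). *Fix a ladder, $a>0$ and $\Delta\in[a,a+w_{M-1}]$. Let $D_j:=a+w_j$ for $j<M$, and $D_M:=\Delta$. There are Gaussian models $\nu^1,\dots,\nu^M$, with all gaps of $\nu^j$ equal to $D_j$, such that*

$$\sum_{j=1}^M\frac{(\Delta-w_j)_+^2}{\lambda_j}\,\mathbb E_{\nu^j}[c(\tau)]\ge2\sigma^2(K-1)\log\frac1{2.4\delta}$$

*for every $\delta$-correct one-pass algorithm, $\delta\le0.15$, whose $M$ expected costs are finite.*

*Proof.* In every model, each arm $i\ne1$ has mean $\xi_m$ at fidelity $m$, so its true mean is 0. In $\nu^j$, arm 1 has mean $a+\xi_m$ at the fidelities $m\le\min\{j,M-1\}$ and mean $D_j$ at the others. The bias constraints hold because $0\le D_j-a\le w_m$ for the former fidelities.

Fix $i\ne1$ and $\epsilon>0$. Starting from $\nu^M$, raise the mean of arm $i$ at each fidelity $m$ by $(\Delta+\epsilon-w_m)_+$. Its bias becomes $\xi_m-\min\{\Delta+\epsilon,w_m\}\in[-\xi_m,\xi_m]$, and it becomes optimal. Apply (3), let $\epsilon\to0$, and sum over $i$:

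$$\sum_{j=1}^M\frac{(\Delta-w_j)_+^2}{\lambda_j}\sum_{i\ne1}\lambda_j\,\mathbb E_{\nu^M}[T_{i,j}]\ge2\sigma^2(K-1)\log\frac1{2.4\delta}.$$

The models $\nu^j$ and $\nu^M$ agree at all fidelities up to $j$. The two runs can therefore be coupled to coincide until the first pull above $j$. After that pull, neither run uses fidelity $j$. Thus $\mathbb E_{\nu^M}[T_{i,j}]=\mathbb E_{\nu^j}[T_{i,j}]$, and the inner sum is at most $\mathbb E_{\nu^j}[c(\tau)]$. □

*Proof of Theorem 2.* We may assume that the expected costs are finite. Write $H[D]$ for the value of (1) when all gaps equal $D$. By Lemma 1 and $2(K-1)\ge K$, it suffices to choose a ladder, $a$ and $\Delta$ such that

$$\Sigma:=\sum_j\frac{(\Delta-w_j)_+^2}{\lambda_j}H[D_j]\le\frac{80K}\Psi=\frac{80Ny}{\theta^2}.\tag{7}$$

Suppose $D>w_m+w_{m'}$. Assigning fidelity $m$ to arm 1 and $m'$ to the others, and splitting the remaining margin equally, gives

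$$H[D]\le\frac{4(\lambda_m+K\lambda_{m'})}{(D-w_m-w_{m'})^2}.\tag{8}$$

*Case $M=2$.* Take $\lambda=(1,K)$, $w_1=a=1$ and $\Delta=1+K^{-1/4}$. By (8), $H[2]\le8K$ and $H[\Delta]\le8K^{3/2}$. Hence $\Sigma\le8\sqrt K+32\sqrt K$, which gives (7).

*Case $M\ge3$.* Here $N+1\le M$. Relabel the last $N+1$ fidelities as $0,\dots,N$. With $g:=1+\theta/2$, set

$$\lambda_0=\frac1K,\qquad w_0=g^{N-1},\qquad \lambda_l=(yg^2)^{l-1},\qquad w_l=w_0-g^{l-1}\quad(1\le l\le N).$$

Any remaining fidelities are cheaper and more biased than fidelity 0. Take $a=\Delta=w_0$. Only $l=1,\dots,N$ contribute to $\Sigma$, with coefficients $(\Delta-w_l)^2/\lambda_l=y^{-(l-1)}$.

For $l<N$, apply (8) with fidelities $l+1$ and 0. The margin is $w_l-w_{l+1}=g^{l-1}\theta/2$, so

$$H[w_0+w_l]\le\frac{32g^2y^l}{\theta^2}\le\frac{72y^l}{\theta^2}.$$

Each of these $N-1$ terms contributes at most $72y/\theta^2$.

For $l=N$, apply (8) with fidelities $N$ and 1. The margin is 1, so $H[w_0]\le4(\lambda_N+K)$. This term contributes at most

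$$4\big(g^{2(N-1)}+y\big)\le4\big(e^{N\theta}+y\big)\le8Ny.$$

Summing the contributions proves (7). □

There are finitely many models, so one of them satisfies the bound along a sequence $\delta\to0$. Hence $P(K,M)\ge\Psi/80$.

## 4 Upper Bound

### 4.1 Pseudocode and guarantee

For $k\in\mathbb Z$, let $m(k)$ be the smallest minimizer of $m\mapsto r_m(4^k)$. For $m<m'$, the difference $r_m(b)-r_{m'}(b)$ increases with $b$. So $m(k)$ is nondecreasing, and it runs from 1 to $M$.

Let $\mathcal F:=\{m(k):k\in\mathbb Z\}\setminus\{1\}$. For $m\in\mathcal F\setminus\{M\}$, define the *exit budget* $A_m:=\min\{4^k:m(k)>m\}$. Set $A_M:=\infty$ and $n_M(\infty):=\infty$. With $C_0$ the constant of Lemma 2 below, put

$$Q:=\max\Big\{1,\frac K{2048\Psi}\Big\},\qquad R:=4+\frac KQ+4C_0\Psi,$$

$$\beta:=2\log\frac{2K}\delta+M,\qquad \bar n_m:=\Big\lceil\frac{8\sigma^2\beta A_m}{Q\lambda_m}\Big\rceil.$$

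The algorithm keeps bounds $L_i$ and $U_i$, initially $-\infty$ and $+\infty$. After each ordinary pull, it tightens them using the endpoints of (4).

It also draws *reserve* samples, which are independent of the ordinary ones. Let $\bar\mu_{i,m}$ be the average of the $\bar n_m$ reserve samples of $(i,m)$. The reserves drawn so far give the pooled bound

$$V_i:=\sup\Big\{x:\ \sum_m\bar n_m\,(x-\xi_m-\bar\mu_{i,m})_+^2\le2\sigma^2\beta\Big\}.$$

**Algorithm 1** Screen, Duel and Reserve (SDR).

**Require:** ladder, $\sigma$, confidence $\delta$.

1. *Screening.* Set $S\leftarrow[K]$. For $t=1,2,\dots$:
   - Pull each arm of $S$ once at fidelity 1.
   - Remove each $i\in S$ with $\max_{j\in S}\hat\mu_{j,1,t}-\hat\mu_{i,1,t}\ge w_1+2B(t)$. If one arm remains, return it.
   - Set $W_t\leftarrow\lambda_1\sum_{i\in[K]}\varphi(T_{i,1})$. If $w_1-r(W_t/Q)\ge4\sqrt Q\,B(t)$, go to step 2.
2. For $m\in\mathcal F$, in increasing order, run phase $m$:
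   - *Duel.* Repeat at most $n_m(RA_m)+K$ times. Let $a,a'\in S$ have the largest and second largest $U_i$. If $L_a\ge U_{a'}$, return $a$. Otherwise pull both at fidelity $m$.
   - *Safeguard.* If $m=M$, each duel round also pulls one arm of $[K]$, in cyclic order. Return an arm as soon as its current fidelity-$M$ interval (4) lies weakly above those of all other arms.
   - *Reserve.* If $m<M$, after the duel draw $\bar n_m$ reserve samples of each $i\in S$ at fidelity $m$, and set $U_i\leftarrow\min\{U_i,V_i\}$.

**Theorem 3.** *For every ladder, SDR is one-pass and $\delta$-correct. If $\max_i\Delta_i\le2B(1)$, then with probability at least $1-\delta$,*

$$c(\tau)\le C\,\Psi\sigma^2H\Big(\log\frac K\delta+M+\log\Big(1+\frac{\sigma^2H}{\lambda_1}\Big)\Big)+CK\sum_m\lambda_m.\tag{9}$$

*On every model, $\limsup_{\delta\to0}\mathbb E[c(\tau)]/\log(1/\delta)\le C\Psi\sigma^2H$.*

The gap condition holds for all $\delta$ if the gaps are at most $5\sigma$. On any model, it holds for all sufficiently small $\delta$.

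### 4.2 Proof of Theorem 3

We start from the inequality that produces $\Psi$.

**Lemma 2** (Product bound). *We have $Q+K/Q\le C\Psi$. Moreover, let $p\le M-2$, and let $q_l\ge0$ and $h_l\in[0,1]$, for $0\le l<p$, satisfy*

$$\sum_lq_l^2\le Q,\qquad\sum_lh_l\le\log(2\sqrt Q).$$

*Then $\Pi:=\prod_l(1+q_lh_l)^2\le C_0\Psi$ for a universal constant $C_0$.*

*Proof.* Since $Ny\ge2\sqrt2>e$, we have $\theta\ge1/N$. Therefore

$$\Psi\ge y^{N-1}/N^3,\qquad K/\Psi=Ny/\theta^2\le N^3y.$$

If $K<64$, then $N=2$. If $K\ge64$, then $y\ge8$. In both cases $\Psi$ is bounded below, and $K/\Psi^2\le N^6/y^{N-2}$ is bounded above, by positive universal constants. Together with $K/Q\le2048\Psi$, this gives the first claim.

Let $X:=\sum_l(q_lh_l)^{2/3}$. Hölder's inequality gives $X\le Q^{1/3}(\sum_lh_l)^{2/3}$. From $1+x\le(1+x^{2/3})^{3/2}$ and the AM–GM inequality,

$$\Pi\le(1+X/n)^{3n}\le e^{3X}\qquad\text{for every integer }n\ge\max\{p,1\}.$$

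If $Q=1$, then $X\le1$ and we are done. Otherwise $N^3y>2048$, which forces $K\ge64$ and $y\ge8$.

We claim that $\sum_lh_l\le2N\theta$. Note that $\log(2\sqrt Q)\le\frac12\log(N^3y)$.

- If $\theta<1$, the latter is at most $\frac32\log(Ny)=\frac32N\theta$.
- If $\theta=1$ and $M-1\le N$, then $\sum_lh_l\le p\le N$.
- If $\theta=1$ and $M-1>N$, then $N=\lfloor\log_8K\rfloor$. So $y<8^{3/2}$ and $\frac12\log(N^3y)\le2N$.

The claim and $Q=Ny/(2048\theta^2)$ give $X\le Ny^{1/3}/8$.

If $M-1\le N$, take $n=N-1$. Then $1+X/n\le\frac12y^{1/3}+\frac14y^{1/3}$, and

$$\Pi\le(27/64)^{N-1}y^{N-1}\le Cy^{N-1}/N^3\le C\Psi.$$

If $M-1>N$, then $y<8^{3/2}$, and $\Pi\le e^{3X}\le3^N\le C\,8^{N-1}/N^3\le C\Psi$. □

Next we control the reserves. Regard them as drawn in advance, and let $\mathcal G$ be the intersection of $\mathcal G_1$ with the event

$$\sum_{m\in\mathcal F\setminus\{M\}}\bar n_m(\bar\mu_{i,m}-\mu_{i,m})^2\le2\sigma^2\beta\qquad\text{for all }i.\tag{10}$$

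**Lemma 3** (Good event). *We have $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, arm 1 stays in $S$, the inequalities $L_i\le\mu_i\le U_i$ always hold, and only arm 1 can be returned. Moreover, on $\mathcal G$, if an active arm has $U_i>\mu_i+z$, then*

$$\sum_m\frac{A_m(z-w_m)_+^2}{\lambda_m}\le Q,\tag{11}$$

*where the sum is over the completed phases.*

*Proof.* A centered 1-sub-Gaussian variable $Y$ satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2$. By independence and Markov's inequality, (10) fails for a given arm with probability at most $2^{M/2}e^{-\beta/2}\le\delta/(2K)$. Hence $\mathbb P(\mathcal G)\ge1-\delta$.

Work on $\mathcal G$. Since $(\mu_i-\xi_m-\bar\mu_{i,m})_+\le|\bar\mu_{i,m}-\mu_{i,m}|$, we have $V_i\ge\mu_i$, so all bounds are valid. For $j\ne1$,

$$\hat\mu_{j,1,t}-\hat\mu_{1,1,t}\le w_1+2B(t)-\Delta_j,$$

so arm 1 is never removed. Every returned arm has true mean at least that of each active arm, and is therefore arm 1.

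Suppose that $U_i>x:=\mu_i+z$ and that some phase is complete. Then $V_i>x$, so $x$ satisfies the inequality defining $V_i$. Also,

$$(z-w_m)_+\le(x-\xi_m-\bar\mu_{i,m})_++|\bar\mu_{i,m}-\mu_{i,m}|.$$

Minkowski's inequality and (10) give $\sum_m\bar n_m(z-w_m)_+^2\le8\sigma^2\beta$. The definition of $\bar n_m$ yields (11). □

In Lemmas 4–6 we work on $\mathcal G$, assume $\max_i\Delta_i\le2B(1)$, and fix a minimizer $b$ of (1).

**Lemma 4** (Screening cost). *Every screening round satisfies $W_t\le576QH$.*

*Proof.* Write $\epsilon_t:=2B(t)$. The constraints in (1) imply $b_i\ge\lambda_1/\epsilon_1^2=\lambda_1\varphi(1)$ for all $i$, so $W_1\le H$.

Suppose that round $t+1$ is executed. If $W_t\le4QH$, then $W_{t+1}\le2W_t\le8QH$. Otherwise, since the exit test failed at round $t$,

$$r(4H)\ge r(W_t/Q)>w_1-2\sqrt Q\,\epsilon_t.$$

Combining this with (1) and (2), every $i\ne1$ satisfies

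$$\Delta_i>2w_1-4\sqrt Q\,\epsilon_t+\tfrac12\sqrt{\lambda_1/b_i}.$$

If $i$ survives a round $u\le t$, comparison with arm 1 gives $\Delta_i<2w_1+2\epsilon_u$. Hence $\frac12\sqrt{\lambda_1/b_i}<6\sqrt Q\,\epsilon_u$, that is, $\lambda_1\varphi(u)<144Qb_i$.

After round $t+1$, each $i\ne1$ has either been pulled once or survived round $T_{i,1}-1$. In both cases $\lambda_1\varphi(T_{i,1})\le288Qb_i$. Arm 1 has as many pulls as some other arm, so $W_{t+1}\le576QH$. □

Let $Z=4^\kappa$ be the smallest power of 4 that is at least $576H$. Put $J:=m(\kappa)$ and $\zeta:=\sqrt{\lambda_J/Z}$, so that $r(Z)=w_J+\zeta$. If the screening passes to step 2 at round $t$, Lemma 4 gives

$$2B(t)\le\frac{w_1-r(Z)}{2\sqrt Q}.\tag{12}$$

This is impossible when $J=1$, so in that case SDR returns during the screening. Assume from now on that $J\ge2$. For $i\ne1$, let $k_i\le\kappa$ be the smallest integer with $4^{k_i}\ge b_i$, and define

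$$z_i:=r(4^{k_i})+\frac\zeta2,\qquad d_i:=\frac{\lambda_J}{(z_i-w_J)^2}.$$

Thus $z_i>w_J$, and $d_i$ is the budget that gives resolution $z_i$ at fidelity $J$. The next lemma is the central step. It shows that an arm either has this resolution already or can obtain it at an acceptable cost.

**Lemma 5** (Residual budget). *At the start of phase $J$, each active arm $i\ne1$ with $U_i>\mu_i+z_i$ satisfies $d_i\le\max\{Z/Q,\ 4C_0\Psi b_i\}$.*

*Proof.* Suppose that $d_i>Z/Q$, which is equivalent to

$$z_i-w_J<\sqrt Q\,\zeta.\tag{13}$$

We first rule out $m(k_i)=1$. In that case $z_i>w_1+\zeta/2$, so (13) gives $w_1-r(Z)<\sqrt Q\,\zeta$. By (12), the screening ended with $2B(t)<\zeta/2$. Then $U_i\le\mu_i+w_1+2B(t)<\mu_i+z_i$, a contradiction.

Let $j_0<\dots<j_p=J$ be the distinct values of $m(k)$ for $k_i\le k\le\kappa$. Since $j_0\ge2$, we have $p\le M-2$. Define

$$u_l:=z_i-w_{j_l},\qquad v_l:=\frac{\sqrt{\lambda_{j_l}}}{u_l}\qquad(0\le l\le p),$$

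$$q_l:=\frac{\sqrt{A_{j_l}}}{v_l},\qquad h_l:=1-\frac{u_l}{u_{l+1}}\qquad(0\le l<p).$$

The $u_l$ increase, and $u_0=\sqrt{\lambda_{j_0}/4^{k_i}}+\zeta/2$. Hence $h_l\in[0,1]$ and $v_0^2\le4^{k_i}<4b_i$. Also $v_p^2=d_i$.

The phases $j_0,\dots,j_{p-1}$ are complete, so (11) gives $\sum_lq_l^2\le Q$. By (13) and $u_0\ge\zeta/2$,

$$\sum_lh_l\le\log(u_p/u_0)\le\log(2\sqrt Q).$$

At budget $A_{j_l}$, fidelity $j_{l+1}$ attains $r$. In particular it is at least as good as $j_l$, which means

$$\sqrt{\lambda_{j_{l+1}}}-\sqrt{\lambda_{j_l}}\le\sqrt{A_{j_l}}\,(u_{l+1}-u_l).$$

Dividing by $v_lu_{l+1}$ gives $v_{l+1}/v_l\le u_l/u_{l+1}+q_lh_l\le1+q_lh_l$. Lemma 2 now yields $d_i=v_p^2\le4b_i\,C_0\Psi$. □

**Lemma 6** (Last duel). *If SDR reaches phase $J$, it returns within $n_J(RZ)+K$ rounds of that phase.*

*Proof.* Let $x^*:=\mu_1-w_J-\zeta/2$. Since $\Delta_i\ge r(Z)+r(4^{k_i})$, we have $\mu_i+z_i\le x^*$ for all $i\ne1$. Call arm 1 *unresolved* while $L_1<x^*$, and call another active arm $i$ unresolved while $U_i>x^*$. A resolved arm stays resolved.

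Arm 1 is resolved after $n_J(4Z)$ pulls at fidelity $J$, and arm $i\ne1$ after $n_J(d_i)$ pulls. By Lemma 5, the budgets of the initially unresolved arms sum to at most

$$4Z+KZ/Q+4C_0\Psi H\le RZ.$$

Suppose that both $a$ and $a'$ are resolved in some round. Since $U_a\ge U_1\ge\mu_1>x^*$, we must have $a=1$. Then $L_a\ge x^*\ge U_{a'}$, and SDR returns.

Hence every round that does not return pulls an unresolved arm. By (5), there are fewer than $n_J(RZ)+K$ such rounds. The phase is long enough because $A_J>Z$. □

We can now complete the argument.

*Proof of Theorem 3.* SDR is one-pass by construction.

*Cost on $\mathcal G$.* Assume the gap condition. By Lemma 4 and (5), the screening costs at most $\lambda_1(n_1(576QH)+K)$. A phase $m<J$ costs at most

$$2\lambda_m\big(n_m(RA_m)+K\big)+K\big(8\sigma^2\beta A_m/Q+\lambda_m\big).$$

By Lemma 6, phase $J$ costs at most $3\lambda_J(n_J(RZ)+K)$, and no later phase is run.

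The budgets $A_m$ with $m<J$ are distinct powers of 4 not exceeding $Z\le2304H$. They therefore sum to at most $CH$. Lemma 2 bounds each of $Q$, $K/Q$ and $R$ by $C\Psi$. Applying (6) and $\Psi\le K$ gives (9).

*Termination on every run.* We have $W_t\ge\lambda_1\varphi(t)$. So the screening has ended once $x=\lambda_1\varphi(t)$ satisfies $r(x/Q)+2\sqrt{Q\lambda_1/x}\le w_1$. This holds above a threshold that does not depend on $\delta$. The cost before phase $M$ is thus bounded by a deterministic $O(\log(1/\delta))$. Here and below, the constants in $O(\cdot)$ may depend on the model and the ladder.

Let $\Delta_{\min}:=\min_{i\ne1}\Delta_i$. Let $t^*$ be the last $t$ with $|\hat\mu_{i,M,t}-\mu_i|>\Delta_{\min}/4$ for some $i$, or 0 if there is none. By sub-Gaussian concentration, $\mathbb E[t^*]$ is finite, and it does not depend on $\delta$.

The safeguard returns once every arm has more than $\max\{t^*,n_M(4\lambda_M/\Delta_{\min}^2)\}$ pulls at fidelity $M$. Hence, on every run,

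$$c(\tau)\le O(\log(1/\delta))+3K\lambda_Mt^*.$$

So SDR stops almost surely, and Lemma 3 makes it $\delta$-correct. Moreover,

$$\mathbb E[c(\tau)\mathbf 1_{\mathcal G^c}]\le\delta\,O(\log(1/\delta))+O(1).$$

Adding the bound (9), which holds on $\mathcal G$ for small $\delta$, proves the last claim. □

### 4.3 Proof of Proposition 1

*(i)* Take $\mu_{1,m}=\mu_1-\xi_m$, and $\mu_{i,m}=\mu_i+\xi_m$ for $i\ne1$. Let $c_i$ be the expected cost spent on arm $i$, which we may assume finite. Put $\ell:=\log\frac1{2.4\delta}$, and take any $b_i>c_i/(\sigma^2\ell)$.

Suppose that $r(b_1)+r(b_i)>\Delta_i$ for some $i\ne1$. At each fidelity $m$, lower the mean of arm 1 by $(r(b_1)-w_m)_+$ and raise that of arm $i$ by $(r(b_i)-w_m)_+$. The bias constraints still hold, and arm 1 is no longer optimal. A tie for the optimum can be broken by an arbitrarily small shift of one arm.

Since $(r(b)-w_m)_+^2\le\lambda_m/b$, the left side of (3) is, before that shift, at most $c_1/b_1+c_i/b_i<2\sigma^2\ell$. This is a contradiction. So every such $b$ is feasible in (1), and $\sum_ic_i\ge\sigma^2\ell H$.

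*(ii)* We explore and then verify, in the manner of [5]. Put $\ell:=\log(1/\delta)$. Draw $\lceil\sqrt\ell\rceil$ preliminary samples of each arm at fidelity $M$. Solve (1) for the empirical gaps to obtain $\hat H$ and $\hat b$, with $\hat H=\infty$ if the empirical leader is not unique.

If $\hat H\le\ell$, pull each arm $i$ exactly $n_m(4\hat b_i)$ times at a fidelity $m$ attaining $r(4\hat b_i)$. Make these pulls in increasing order of fidelity. Return an arm if its interval (4) lies weakly above all the others. If no arm has been returned, pull cyclically at fidelity $M$ until the safeguard test succeeds. This procedure is $\delta$-correct and lowers the fidelity at most once.

With probability $1-e^{-\Omega(\sqrt\ell)}$, all empirical gaps to arm 1 are within $\frac12\sqrt{\lambda_1/H}$ of the true ones. In that case, (2) shows that four times a minimizer of (1) is feasible for the empirical gaps, so $\hat H\le4H$. Applying (2) again shows that $4\hat b$ is feasible for the true gaps. For small $\delta$, the verification then succeeds on $\mathcal G_1$, at cost at most $(C+o(1))\sigma^2H\ell$ by (6).

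In all other cases the cost is at most $O(\ell^2)+K\lambda_Mt^*$. These cases contribute $O(1)$ to the expectation. □

### 4.4 Remarks on IISE and Assumption 1

**The guarantee of IISE.** Up to $\sigma^2$ and logarithmic factors, Theorem 3 of [1] bounds the cost by

$$H':=\sum_{i\ne1}\min_{m:\Delta_i>4\xi_m}\frac{\lambda_m}{(\Delta_i-4\xi_m)^2}=\frac14\sum_{i\ne1}r^{-1}(\Delta_i/2).$$

In (1), one of $r(b_1)$ and $r(b_i)$ is at most $\Delta_i/2$, so $H'\le KH/4$. The order $K$ is attained. For $\lambda=(1,K)$, $\xi_1=\frac12$ and all gaps equal to 2, we have $H\le8K$ and $H'=K(K-1)/4$. Theorem 3 above replaces this worst-case factor $K$ by the optimal factor $\Psi$.

**Assumption 1 does not remove the price.** Let $t_m:=\min_{k>m}(\sqrt{\lambda_k}-\sqrt{\lambda_m})^2/(\xi_m-\xi_k)^2$. Assumption 1 of [1] asks that $\sum_{m<\bar m}t_m\le t_{\bar m}$ for all $\bar m<M$. It is vacuous for $M=2$. For the ladder of Theorem 2 with $M\ge3$, we have $t_0\le4$ and

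$$t_l=4y^{l-1}\min_{1\le n\le N-l}\Big(\frac{(g\sqrt y)^n-1}{g^n-1}\Big)^2\qquad(1\le l<N).$$

The minimum is at least $y$ and is nondecreasing in $l$. If $K\ge4$, then $y\ge2$, so each $t_l$ is at least twice its predecessor. Fidelities below 0 preserve this property if their bias bounds are chosen large enough. The assumption then holds.

**Some ladders are benign.** The planning example of [1] has $\lambda_m=\Lambda^m$ and $\xi_m=(\eta^{m+1}-\eta^{M+1})/(1-\eta)$. Let $d:=\lceil\log2/\log(1/\eta)\rceil$. Moving up $d$ fidelities, or to the top, gives $r(4\Lambda^db)\le r(b)/2$. Hence $H'\le\Lambda^dH$, a factor independent of $K$.

## 5 Related Works

Multi-fidelity bandits were introduced for regret minimization in [6]. The closest works to ours are the fixed-confidence studies [1, 2, 3]. Wang et al. [2] analyze confidence-bound algorithms that use prior bounds on the two largest means. Poiani et al. [3] obtain the exact instance-dependent cost as $\delta\to0$, with an algorithm that keeps sampling all fidelities. Their lower bounds apply to all algorithms and do not measure the effect of an ordered schedule. Theorem 2 and Proposition 1 show that, on the worst ladder, every one-pass algorithm misses the optimum of [3] by a factor $\Omega(\Psi)$ on some model.

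Schumann et al. [7] study ordered interview stages of increasing cost and informativeness, for PAC and fixed-budget cohort selection. Streaming bandits [8] restrict the passes over the arms rather than over the fidelities. The use of decoys with a common prefix follows a standard pattern in competitive analysis, as in one-way trading [9].

Several components of SDR are known. The screening uses the elimination rule of [1], which extends [10], and the exit budgets are a discretized form of the break-even thresholds of [1]. The duel is the two-largest-upper-bounds variant of LUCB [11] used in [2]. Pooling evidence across fidelities appears in the stopping rule of [3]. To our knowledge, the screening exit test, the reserves, and the analysis in Lemmas 2 and 5 are new.

## 6 Conclusions

In the worst case over ladders, and as $\delta\to0$, never returning to a cheaper fidelity multiplies the optimal gap-dependent cost by $\Theta(\Psi)$. A single return reduces this factor to a constant. Two questions remain: the price of each individual ladder, and the optimal lower-order terms in (9).
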